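\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Nmin}{N_\wedge}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\mathsf{2s}}
\newcommand{\stp}{\mathsf{stop}}

\title{One Row at a Time: A Short Proof and a Correction\\ of Logarithmic Guarantees for Safe Policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe policy improvement (SPI) uses logged data to compute a policy that is unlikely to be much worse than the policy that produced the data.
Wienh\"oft et al.\ state that SPI with baseline bootstrapping (SPIBB) achieves this with a sample threshold that is logarithmic in the number of states.
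We show that their theorem is false as stated, so it cannot be proved at full strength.
We then give short proofs of its inequality, with less than half the error term, in two corrected forms.
The first keeps the algorithm and adds two assumptions, neither of which can be dropped.
The second modifies the estimator and applies to complete episodes with no coverage assumption.
Both proofs replace one row of the estimated model and apply Hoeffding's inequality.
\end{abstract}

\section{Introduction}

In \emph{offline reinforcement learning}, an agent must choose a policy for an unknown \emph{Markov decision process} (MDP) from interactions recorded under a \emph{behavior policy}.
\emph{Safe policy improvement} (SPI) asks, in addition, for a high-probability bound on how much can be lost by switching to the new policy \citep{Petrik}.

The SPIBB algorithm of \citet{Laroche} departs from the behavior policy only at state-action pairs whose sample count exceeds a threshold $\Nmin$.
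Its original analysis calls for a threshold linear in the number of states.
The main theorem of \citet[Theorem~3]{More} states that a logarithmic threshold suffices, and their Theorem~4 refines the bound using the beta distribution.
Their argument transforms the MDP and the data so that every pair has at most two successors, passes to a semi-MDP, and invokes an $L_1$ concentration inequality and a lemma of \citet{Laroche}.

\paragraph{Contributions.}
Our aim is a simpler proof of this guarantee.
For the statement as printed we necessarily fall short: Proposition~\ref{prop:counter} gives MDPs on which it fails with probability tending to one.
We prove the following instead.
\begin{itemize}
\item The guarantee holds for \emph{unchanged} SPIBB if the samples are independent given the counts and the bootstrapped pairs carry no model error (Theorem~\ref{thm:main}). Neither assumption can be dropped.
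\item It holds for complete episodes of the behavior policy, with neither assumption, if the bootstrapped set and the estimated model are formed differently (Theorem~\ref{thm:episodes}).
\item The beta-based bound follows from these results by comparing constants (Corollary~\ref{cor:beta}).
\end{itemize}
The main tool is Lemma~\ref{lem:row}, whose proof consists of two identities.
It is a stripped-down form of the leave-one-out arguments of \citet{Agarwal} and \citet{Zurek}.
The proof of Theorem~\ref{thm:main} uses no auxiliary states, data transformation, semi-MDP, $L_1$ bound, absorbing MDP, or covering argument.

\section{Preliminaries}

Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm.
A \emph{contraction} is a map from a set of vectors to itself that is $\gamma$-Lipschitz in this norm.
On a nonempty closed set it has exactly one fixed point.

\begin{definition}[MDP]
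An MDP $M=(S,A,\iota,P,R,\gamma)$ has finite state and action sets $S$ and $A$, an initial state $\iota$, and a discount factor $\gamma\in(0,1)$.
Each pair $z$ in the set $Z\subseteq S\times A$ of enabled pairs has a known reward $R(z)$ and a successor distribution $P(\cdot\mid z)$, called its \emph{row}.
\end{definition}

For a memoryless stochastic policy $\pi$ and $q\in\mathbb{R}^Z$, put
\begin{equation}\label{eq:bellman}
v_q^\pi(s)=\sum_a\pi(a\mid s)\,q_{(s,a)},\qquad
T_z^\pi(q)=R(z)+\gamma\sum_{s'}P(s'\mid z)\,v_q^\pi(s').
\end{equation}
The fixed point of the contraction $T^\pi$ is the action-value function $Q^\pi$.
The \emph{performance} of $\pi$ is $\rho(\pi,M)=v^\pi_{Q^\pi}(\iota)$.

Following \citet{Laroche}, $\Vmax$ bounds the absolute discounted return of every path.
The choice $\max_z|R(z)|/(1-\gamma)$ is always valid.
Let $[\ell_z,u_z]$ be the smallest closed interval containing the returns of all infinite paths that start with $z$, and let $B=\prod_{z\in Z}[\ell_z,u_z]$.
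These paths share their first reward, so $u_z-\ell_z\le2\gamma\Vmax$.
Prefixing a transition to a path gives a path, so
\begin{equation}\label{eq:box}
R(z)+\gamma v_q^\pi(s')\in[\ell_z,u_z]\qquad\text{whenever $q\in B$ and $P(s'\mid z)>0$.}
\end{equation}

We use one concentration result, the inequality of \citet{Hoeffding}.
If $X$ is the mean of $n\ge N$ i.i.d.\ variables with values in an interval of length at most $2b$, then for $\eps\ge0$ each of the events $X>\mathbb{E}X+b\eps$ and $X<\mathbb{E}X-b\eps$ has probability at most $e^{-N\eps^2/2}$.

\section{Safe Policy Improvement}

Fix a behavior policy $\pi_b$, an integer $\Nmin\ge1$, and $\delta\in(0,1)$.
A policy $\pi$ is a \emph{$\zeta$-approximate safe policy improvement} over $\pi_b$ if
\[
\rho(\pi,M)\ge\rho(\pi_b,M)-\zeta .
\]

\subsection{Estimation and Baseline Bootstrapping}

Let $\#_\cD$ count occurrences in a data set $\cD$.

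\begin{definition}[MLE-MDP]
The MDP $\tilde M$ is $M$ with its rows replaced by $\tilde P(s'\mid z)=\#_\cD(z,s')/\#_\cD(z)$.
Rows without samples are filled in by any convention.
\end{definition}

The \emph{bootstrapped} pairs are $\cU=\{z:\#_\cD(z)\le\Nmin\}$; our results also hold if this inequality is strict.
Let $\Pi_b$ be the set of policies that agree with $\pi_b$ on $\cU$.
Put $v_q^*(s)=\max_{\pi\in\Pi_b}v_q^\pi(s)$, and define $T^*$ from $v^*$ as in \eqref{eq:bellman}.
Write $\tilde T^\pi$ and $\tilde T^*$ for the corresponding contractions of $\tilde M$.

SPIBB computes the fixed point $\tilde q^*$ of $\tilde T^*$ and returns a policy $\pi_\odot\in\Pi_b$ that attains $v^*_{\tilde q^*}(s)$ at every state $s$.
Thus $\tilde q^*$ is the action-value function of $\pi_\odot$ in $\tilde M$, and
\[
\tilde\rho:=\rho(\pi_b,\tilde M)-\rho(\pi_\odot,\tilde M)\le0 .
\]

\subsection{The Logarithmic Guarantees and a Counterexample}

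Let $\cD$ consist of paths generated by $\pi_b$.
Theorems~3 and~4 of \citet{More} assert that, with probability at least $1-\delta$, the policy $\pi_\odot$ is a safe policy improvement with admissible loss, respectively,
\begin{equation}\label{eq:claim}
\zeta^\ts=\frac{4\Vmax}{1-\gamma}\sqrt{\frac{2}{\Nmin}\log\frac{8|S|^2|A|^2}{\delta}}+\tilde\rho
\qquad\text{and}\qquad
\zeta^\beta=\frac{4\Vmax}{1-\gamma}\,w+\tilde\rho .
\end{equation}
Here $\delta_T=\delta/(|S|^2|A|^2)$ and $w=1-2I^{-1}_{\delta_T/2}(\Nmin/2+1,\Nmin/2+1)$, where $I_p^{-1}(a,b)$ is the $p$-quantile of the beta distribution with parameters $a,b$.\footnote{This is the form in their Table~1 and in their proof. The display in their Theorem~4 omits the factor $2$ before $I^{-1}$. Read literally, it has a larger error term that never falls below $2\Vmax/(1-\gamma)$. Corollary~\ref{cor:beta} covers that reading too, and our counterexample does not concern it.}

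\begin{proposition}[Failure on paths]\label{prop:counter}
For every $\Nmin$ and every $m\ge24\Nmin$, there are an MDP with $|S|=m+2$, $|A|=3$, $\gamma=1/2$, $\Vmax=2$ and a behavior policy with the following property.
If $\cD$ consists of $4\Nmin$ independent complete episodes of $\pi_b$, then with probability at least $1-3e^{-\Nmin/2}$,
\[
\rho(\pi_\odot,M)\le\rho(\pi_b,M)-\tfrac18 .
\]
This remains true if every bootstrapped row of $\tilde M$ is replaced by the true row.
\end{proposition}

\noindent All proofs are in Appendix~\ref{app}.

Take $\Nmin=10^7$, $m=24\Nmin$, and $\delta=0.1$.
Then $\zeta^\ts<0.05$, and $\zeta^\beta\le\zeta^\ts$ by Lemma~\ref{lem:beta} below.
Both guarantees in \eqref{eq:claim} therefore fail.
The proposition also shows that SPIBB on paths needs a threshold at least linear in $|S|$.

In the example, one action leads to a random state among $m$, where the episode stays for a long time.
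SPIBB improves the policy in every state it has seen, and $\tilde M$ predicts that the action always leads to such a state.
In $M$ it rarely does.
The gap in the original argument lies in the proof of Lemma~1 of \citet{More}.
Auxiliary states are declared bootstrapped there, and the estimation error of their transitions is never counted.
Once they are folded into an option of the semi-MDP, that option again has up to $|S|$ outcomes.

\section{Concentration at an Estimated Fixed Point}

For a fixed vector $q$, Hoeffding's inequality bounds $\tilde T_z^*(q)-T_z^*(q)$ regardless of the number of successors.
The difficulty is that we need this bound at $\tilde q^*$, which depends on the samples.
If the rows are independent, this dependence costs nothing.

\begin{lemma}[Row replacement]\label{lem:row}
Let $T$ be a contraction on a box $B=\prod_{z\in Z}[\ell_z,u_z]$.
Let $\tilde T$ be a random contraction on $B$, with countably many possible values, whose coordinate functions $\tilde T_z$ are independent.
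Let $\tilde q$ be its fixed point.
Then for all $z\in Z$ and $c\ge0$,
\[
\prob\big(\tilde q_z>T_z(\tilde q)+c\big)\le\sup_{q\in B}\prob\big(\tilde T_z(q)>T_z(q)+c\big).
\]
The same holds with $>$ replaced by $<$ and $+c$ by $-c$ on both sides.
\end{lemma}

The proof replaces row $z$ of $\tilde T$ by the true row plus $c$.
The new fixed point is independent of $\tilde T_z$, and a deviation above $c$ at the old fixed point forces one at the new fixed point.

\section{SPI with a Logarithmic Threshold}

\subsection{Independent Samples}

We first keep the algorithm and make two assumptions.
\begin{itemize}
\item[(A1)] Given all counts $\#_\cD(z)$, the recorded successors are independent, and those of $z$ have distribution $P(\cdot\mid z)$.
\item[(A2)] $\tilde P(\cdot\mid z)=P(\cdot\mid z)$ for all $z\in\cU$.
\end{itemize}
Assumption (A1) holds for i.i.d.\ transitions and for a simulator queried a prescribed number of times per pair.
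Assumption (A2) holds if the bootstrapped rows are known, and it is vacuous if every pair is sampled more than $\Nmin$ times.
Both mirror steps of the original proof, which applies a fixed-sample inequality at the observed counts and charges no error to bootstrapped pairs.

\begin{theorem}[Improvement guarantee for SPIBB]\label{thm:main}
Condition on the counts, and assume (A1) and (A2).
With probability at least $1-\delta$, the policy $\pi_\odot$ is a $\zeta$-approximate safe policy improvement over $\pi_b$ for
\[
\zeta=\frac{2\gamma\Vmax}{1-\gamma}\sqrt{\frac{2}{\Nmin}\log\frac{2|S||A|}{\delta}}+\tilde\rho\;\le\;\zeta^\ts .
\]
\end{theorem}

By Proposition~\ref{prop:counter}, (A2) alone does not give \eqref{eq:claim}.
Neither does (A1).

\begin{proposition}[Failure with bootstrapped errors]\label{prop:boot}
There are a five-state MDP and a behavior policy such that, for every $\Nmin$, some sampling scheme satisfying (A1) gives $\rho(\pi_\odot,M)=\rho(\pi_b,M)-1/8$ with probability $1/2$.
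\end{proposition}

\subsection{Episodes of the Behavior Policy}

We now drop both assumptions and change the estimator.
Suppose that $\pi_b$ almost surely reaches an absorbing state $\bot$ with zero reward.
Let $\cD$ consist of $n\ge\Nmin$ independent episodes, each recorded from $\iota$ until $\bot$.
We make two changes, one for each counterexample.

First, we limit how the bootstrapped set can depend on the data.
Order the pairs at states other than $\bot$ as $z_1,\dots,z_J$, independently of $\cD$, for instance by decreasing frequency in held-out episodes.
Put $K_j=\{z_1,\dots,z_j\}$.
Let $K$ be the largest $K_j$, possibly empty, all of whose pairs occur at least $\Nmin$ times.
Let $\Pi_K$ be the set of policies that agree with $\pi_b$ outside $K$.

Second, we estimate no row outside $K$.
Cut every episode just before each use of a pair in $K$.
The first piece, which may have length zero, is a \emph{$0$-segment}.
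A later piece that starts with $z\in K$ is a \emph{$z$-segment}.
A segment has a discounted reward $G$, a length $\tau$, and a last state $s'$.

For $q\in\mathbb{R}^K$ and $\pi\in\Pi_K$, let $\bar v_q^\pi(s)$ be the mean of $q_{(s,a)}$ under $a\sim\pi(\cdot\mid s)$ conditioned on $(s,a)\in K$.
Set it to $0$ if this condition has probability zero.
Put $\bar v_q^*(s)=\max_{\pi\in\Pi_K}\bar v_q^\pi(s)$.
For $z\in K\cup\{0\}$ and $\circ\in\Pi_K\cup\{*\}$, define
\begin{equation}\label{eq:segments}
\hat T_z^\circ(q)=\text{the mean of }G+\gamma^\tau\bar v_q^\circ(s')\text{ over the first $\Nmin$ $z$-segments.}
\end{equation}
Since $\tau\ge1$ for $z\in K$, the map $(\hat T_z^\circ)_{z\in K}$ is a contraction.
Call its fixed point $\hat q^\circ$.
The estimated performance is $\hat\rho(\pi)=\hat T_0^\pi(\hat q^\pi)$.
We return a policy $\hat\pi\in\Pi_K$ that attains $\bar v^*_{\hat q^*}(s)$ at every state.
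Then $\hat q^{\hat\pi}=\hat q^*$, and $\hat\pi$ maximizes $\hat\rho$ over $\Pi_K$ because the operators are monotone.

\begin{theorem}[Improvement guarantee for episodes]\label{thm:episodes}
With probability at least $1-\delta$, the policy $\hat\pi$ is a $\zeta$-approximate safe policy improvement over $\pi_b$ for
\[
\zeta=\frac{2\Vmax}{1-\gamma}\sqrt{\frac{2}{\Nmin}\log\frac{2|S|^2|A|^2}{\delta}}+\hat\rho(\pi_b)-\hat\rho(\hat\pi).
\]
\end{theorem}

A poor order can make $K$ small, but it does not affect the guarantee.
If every pair occurs at least $\Nmin$ times, the order is irrelevant.
The method then solves the MLE-MDP built from the first $\Nmin$ samples of each pair.

\subsection{The Beta-Based Bound}

The second bound in \eqref{eq:claim} needs neither a prior nor a separate concentration argument.

\begin{lemma}\label{lem:beta}
We have $w\le\sqrt{(2/\Nmin)\log(1/\delta_T)}$.
If $|S||A|\ge4$ and $w\le1/4$, then also $\sqrt{(2/\Nmin)\log(2/\delta_T)}\le2w$.
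\end{lemma}

\begin{corollary}[Beta-based guarantee]\label{cor:beta}
Theorem~\ref{thm:main} holds with $\zeta^\beta$ as the admissible loss.
If $|S||A|\ge4$ and $w\le1/4$, then Theorem~\ref{thm:episodes} holds with admissible loss $4\Vmax w/(1-\gamma)+\hat\rho(\pi_b)-\hat\rho(\hat\pi)$.
\end{corollary}

\paragraph{Comparison of thresholds.}
Table~\ref{tbl} lists the thresholds for a prescribed loss $\zeta$.
For $|S|=100$, $|A|=4$, $\Vmax=1$, $\gamma=0.95$, and $\delta=\zeta=0.1$, its rows give about $21$, $2.6$, and $4.8$ million samples.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Result & Setting & Threshold $\Nmin$\\
\midrule
\citet{More} & SPIBB on paths (false) & $\dfrac{32\Vmax^2}{\zeta^2(1-\gamma)^2}\log\dfrac{8|S|^2|A|^2}{\delta}$\\[10pt]
Theorem~\ref{thm:main} & SPIBB under (A1), (A2) & $\dfrac{8\gamma^2\Vmax^2}{\zeta^2(1-\gamma)^2}\log\dfrac{2|S||A|}{\delta}$\\[10pt]
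Theorem~\ref{thm:episodes} & Segments of complete episodes & $\dfrac{8\Vmax^2}{\zeta^2(1-\gamma)^2}\log\dfrac{2|S|^2|A|^2}{\delta}$\\
\bottomrule
\end{tabular}
\caption{Thresholds obtained by discarding the nonpositive estimated loss and solving for $\Nmin$.}
\label{tbl}
\end{table}

\section{Related Work}

The analyses of \citet{Petrik} and \citet{Laroche} control entire rows in $L_1$, which is the source of the linear threshold.
\citet{Engelen} reformulate the analysis of SPIBB without semi-MDPs, but take the logarithmic bound from \citet{More}.
Proposition~\ref{prop:counter} also applies to the resulting bound, their Equation~(7).
\citet{Scholl} found a different gap in the theory of soft baseline bootstrapping.
We know of no earlier counterexample to \eqref{eq:claim}.

Decoupling an estimated value function from one row is an idea of \citet{Agarwal}, who use a family of absorbing MDPs and a union bound over a net of that family.
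The work closest to Lemma~\ref{lem:row} is the Bellman residual bracketing of \citet{Zurek}.
They remove the net by using the monotonicity of a scalar residual along the family, so that two endpoints suffice.
The reduction to one test vector per tail is therefore theirs.
Our proof obtains that vector directly as the fixed point of one modified operator, and it uses only the contraction property.
Its sign comparison resembles the familiar comparison, in policy iteration, of two policies that differ in one state.
Both cited papers treat unconstrained planning with a simulator.
Their variance estimates give a better dependence on $1-\gamma$ than \eqref{eq:claim} asks for.

The segments in Theorem~\ref{thm:episodes} follow the semi-MDP view of \citet{Laroche}, and \citet{Sharma} also estimate a semi-MDP on frequently visited states.
Using held-out episodes to decouple counts from samples appears in \citet{Li}.
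Generating a Markov chain from independent lists of samples is a classical device \citep{Billingsley}.

\section{Conclusion}

The logarithmic guarantee for SPIBB does not hold for general data sets of paths.
Its inequality does hold, with smaller constants, under (A1) and (A2), and on complete episodes after a change of estimator.
Both proofs rest on replacing a single row.
We do not know whether unchanged SPIBB satisfies \eqref{eq:claim} on paths in the special case where every pair is sampled more than $\Nmin$ times.

\appendix
\section{Proofs}\label{app}

Throughout, $N=\Nmin$.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The states are $\iota,x_1,\dots,x_m$ and a terminal state $\bot$ of value $0$.
The actions are $+$, $-$, and $\stp$.
\begin{itemize}
\item At $\iota$, action $+$ pays $0$ and moves to a uniformly random $x_i$. Action $\stp$ pays $1/2$ and moves to $\bot$. The policy $\pi_b$ chooses each with probability $1/2$.
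\item At $x_i$, actions $+$ and $-$ pay $1$ and $-1$ and stay at $x_i$. Action $\stp$ pays $0$ and moves to $\bot$. The policy $\pi_b$ stops with probability $\eta>0$ and otherwise chooses $+$ or $-$ uniformly.
\end{itemize}
Every $x_i$ has value $0$ under $\pi_b$, so $\rho(\pi_b,M)=1/4$.

Let $E$ be the event that (i) both actions at $\iota$ occur more than $N$ times, and (ii) every episode that enters some $x_i$ plays both $+$ and $-$ there more than $N$ times.
By Hoeffding's inequality, (i) fails with probability at most $2e^{-N/2}$.
The probability of (ii) tends to $1$ as $\eta\to0$.
Fix $\eta\le1/4$ so small that $\prob(E)\ge1-3e^{-N/2}$, and suppose that $E$ occurs.

At a visited $x_i$, all three rows are deterministic and have been observed, so they are exact in $\tilde M$.
A policy in $\Pi_b$ may play $+$ there with probability $1-\eta$ and $\stp$ otherwise.
This has value $2(1-\eta)/(1+\eta)>1$.
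The estimated row of $(\iota,+)$ is supported on visited states, so $\tilde q^*_{(\iota,+)}>1/2=\tilde q^*_{(\iota,\stp)}$.
By (i), $\pi_\odot$ therefore plays $+$ at $\iota$ with probability one.

Also by (i), fewer than $3N$ of the $x_i$ are visited, and each has value at most $2$ in $M$.
At every other $x_i$, the policy $\pi_\odot$ equals $\pi_b$ and has value $0$.
Hence
\[
\rho(\pi_\odot,M)\le\frac12\cdot\frac{3N}{m}\cdot2\le\frac18 .
\]
The only bootstrapped rows of $\tilde M$ used above are already exact, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:row}]
Let $H$ be $\tilde T$ with coordinate $z$ replaced by $H_z=\min\{T_z+c,\,u_z\}$.
It is a contraction on $B$, and its fixed point $h$ is independent of $\tilde T_z$.
For $y\ne z$ we have $|\tilde q_y-h_y|=|\tilde T_y(\tilde q)-\tilde T_y(h)|\le\gamma\|\tilde q-h\|$.
Thus $\|\tilde q-h\|=|d|$, where $d=\tilde q_z-h_z=\tilde T_z(\tilde q)-H_z(h)$.
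Now
\begin{align*}
\tilde T_z(\tilde q)-H_z(\tilde q)&=d-\big[H_z(\tilde q)-H_z(h)\big],\\
\tilde T_z(h)-H_z(h)&=d-\big[\tilde T_z(\tilde q)-\tilde T_z(h)\big].
\end{align*}
Each bracket has absolute value at most $\gamma|d|$, so both left-hand sides have the sign of $d$.

If $\tilde q_z>T_z(\tilde q)+c$, the first is positive, and hence so is the second.
Since $\tilde T_z(h)\le u_z$, this gives $\tilde T_z(h)>T_z(h)+c$.
Conditioning on $h$ proves the claim.
For the lower tail, apply it to $q\mapsto-T(-q)$ and $q\mapsto-\tilde T(-q)$ on $-B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The counts determine $\Pi_b$, so $T^*$ is not random.
Put
\[
\eps=\sqrt{(2/N)\log(2|S||A|/\delta)},\qquad c=\gamma\Vmax\eps,
\]
and let $\circ\in\{*,\pi_b\}$.
By \eqref{eq:box}, (A1), and (A2), both $T^\circ$ and $\tilde T^\circ$ are contractions on $B$, and $\tilde T^\circ$ has independent coordinates.

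Fix $q\in B$.
For $z\in\cU$ we have $\tilde T_z^\circ(q)=T_z^\circ(q)$.
For $z\notin\cU$, the value $\tilde T_z^\circ(q)$ is a mean of at least $N$ i.i.d.\ variables in $[\ell_z,u_z]$ with expectation $T_z^\circ(q)$.
By Hoeffding's inequality, each one-sided deviation by more than $c$ has probability at most $e^{-N\eps^2/2}$.
Let $\tilde q^{\pi_b}$ be the fixed point of $\tilde T^{\pi_b}$.
By Lemma~\ref{lem:row} and a union bound, except with probability $2|Z|e^{-N\eps^2/2}\le\delta$,
\[
\tilde q^*\le T^*(\tilde q^*)+c=T^{\pi_\odot}(\tilde q^*)+c
\qquad\text{and}\qquad
\tilde q^{\pi_b}\ge T^{\pi_b}(\tilde q^{\pi_b})-c .
\]
Each $T^\pi$ is affine, and its linear part $L$ is nonnegative with row sums at most $\gamma$.
The identity $q-Q^\pi=\sum_{k\ge0}L^k\big(q-T^\pi(q)\big)$ therefore gives
\begin{equation}\label{eq:errors}
\tilde q^*\le Q^{\pi_\odot}+\frac{c}{1-\gamma}
\qquad\text{and}\qquad
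\tilde q^{\pi_b}\ge Q^{\pi_b}-\frac{c}{1-\gamma}.
\end{equation}
Average these over the actions of $\pi_\odot$ and $\pi_b$ at $\iota$, respectively, and subtract.
The result is $\rho(\pi_b,M)-\rho(\pi_\odot,M)\le\tilde\rho+2c/(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boot}]
Let $\gamma=1/2$.
At $\iota$, one action pays $1/4$ and moves to a terminal state, and the other pays $0$ and moves to $x$.
The only action at $x$ pays $0$ and moves with equal probabilities to one of two absorbing states, which pay $1$ and $-1$ per step.
The uniform behavior policy has performance $1/8$.

Sample the pair at $x$ once and every other pair $N+1$ times, independently.
With probability $1/2$, the sample at $x$ is the state that pays $1$.
Moving to $x$ then has estimated value $1/2>1/4$, so $\pi_\odot$ does so and has true performance $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:episodes}]
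Condition on the order.
Put $\eps=\sqrt{(2/N)\log(2|S|^2|A|^2/\delta)}$ and $c=\gamma\Vmax\eps$.
If $K$ is empty, then $\hat\pi=\pi_b$ and the claim holds.
Fix $j\ge1$ with $\prob(K=K_j)>0$, and form all segments and operators with the fixed set $K_j$.
Every pair in $K_j$ is reachable under $\pi_b$, so segments are almost surely finite.

\emph{The true operators.}
A policy $\pi\in\Pi_{K_j}$ can choose its action in two stages.
It first draws either a specific action outside $K_j$ or the symbol ``free'', with the same probabilities as $\pi_b$.
After ``free'', it draws an action from $\pi$ conditioned on $K_j$.
A segment ends when ``free'' is drawn or $\bot$ is reached.
By the Markov property, a $z$-segment has a law $\nu_z$ that depends on neither the past nor $\pi$.
In this proof, let $T_z^\circ(q)$ denote the expectation of $G+\gamma^\tau\bar v_q^\circ(s')$ under $\nu_z$, and restrict $Q^\pi$ to $K_j$.
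Splitting the return after one segment gives
\[
Q_z^\pi=T_z^\pi(Q^\pi)\quad(z\in K_j),\qquad\rho(\pi,M)=T_0^\pi(Q^\pi).
\]

\emph{Independence.}
For each $z\in K_j\cup\{0\}$, independently draw an infinite i.i.d.\ list of segments from $\nu_z$.
Start each episode with the next unused $0$-segment.
Whenever a segment ends at $s'\ne\bot$, draw the second-stage action $a$ of $\pi_b$ and append the next unused $(s',a)$-segment.
This generates $\cD$ with the correct law.
Define $\hat T_z^\circ$ from the first $N$ entries of list $z$, whether or not the episodes use them all.
These functions are independent across $z$, and on the event $K=K_j$ they equal those in \eqref{eq:segments}.
We do not condition on that event.

\emph{The estimate.}
Let $z\in K_j$ and $q\in\prod_{y\in K_j}[\ell_y,u_y]$.
As in \eqref{eq:box}, every term of the mean $\hat T_z^\circ(q)$ lies in $[\ell_z,u_z]$.
Since $\tau\ge1$, the affine map $(T_z^\pi)_{z\in K_j}$ has a nonnegative linear part with row sums at most $\gamma$.
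The derivation of \eqref{eq:errors} therefore applies on this box.
Except with probability $2je^{-N\eps^2/2}$,
\[
\hat q^*\le Q^{\hat\pi}+\frac{c}{1-\gamma}
\qquad\text{and}\qquad
\hat q^{\pi_b}\ge Q^{\pi_b}-\frac{c}{1-\gamma}.
\]
List $0$ is independent of $\hat q^*$ and $\hat q^{\pi_b}$, and its terms lie in $[-\Vmax,\Vmax]$.
By Hoeffding's inequality, except with probability $2e^{-N\eps^2/2}$,
\[
\hat\rho(\hat\pi)=\hat T_0^*(\hat q^*)\le T_0^*(\hat q^*)+\Vmax\eps
\qquad\text{and}\qquad
\hat\rho(\pi_b)\ge T_0^{\pi_b}(\hat q^{\pi_b})-\Vmax\eps .
\]
We have $T_0^*(\hat q^*)=T_0^{\hat\pi}(\hat q^*)$, and each $T_0^\pi$ is affine with nonnegative coefficients of sum at most $1$.
Since $c/(1-\gamma)+\Vmax\eps=\Vmax\eps/(1-\gamma)$, the last two displays give
\[
\hat\rho(\hat\pi)\le\rho(\hat\pi,M)+\frac{\Vmax\eps}{1-\gamma}
\qquad\text{and}\qquad
\hat\rho(\pi_b)\ge\rho(\pi_b,M)-\frac{\Vmax\eps}{1-\gamma}.
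\]
These imply the guarantee.
Thus the probability that $K=K_j$ and the guarantee fails is at most $2(j+1)e^{-N\eps^2/2}$.
Since $J+1\le|S||A|$, the sum over $1\le j\le J$ is at most $2|S|^2|A|^2e^{-N\eps^2/2}=\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
Let $(X,Y)$ have density proportional to $(1-x^2-y^2)^{(N-1)/2}$ on the unit disc.
Each coordinate has density proportional to $(1-x^2)^{N/2}$, so $(X+1)/2$ is beta distributed with both parameters $N/2+1$.
Hence $\prob(|X|>w)=\prob(|Y|>w)=\delta_T$.
Polar coordinates give $\prob(X^2+Y^2>t)=(1-t)^{(N+1)/2}$ for $t\in[0,1]$.
Taking $t=w^2$ yields $\delta_T\le e^{-Nw^2/2}$, which is the first claim.

For the second, $X^2+Y^2>2w^2$ forces $|X|>w$ or $|Y|>w$, so $(1-2w^2)^{(N+1)/2}\le2\delta_T$.
Using $\delta_T\le1/16$, $2w^2\le1/8$, and $-\log(1-t)\le t/(1-t)$, we obtain
\[
\log8\le\log\frac1{2\delta_T}\le\frac87(N+1)w^2\le\frac{N+1}{14}.
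\]
In particular $N\ge20$.
As $\log4=\frac23\log8$, it follows that
\[
\log\frac2{\delta_T}\le\frac53\log\frac1{2\delta_T}\le\frac{40}{21}(N+1)w^2\le2Nw^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
If $|S||A|\ge4$ and $w\le1/4$, Lemma~\ref{lem:beta} bounds the error terms of both theorems by $4\Vmax w/(1-\gamma)$.
It remains to treat the other cases of Theorem~\ref{thm:main}.
If $|S||A|<4$, then $|S|=1$ or $|A|=1$.
Hence $\tilde M=M$ or $\pi_\odot=\pi_b$, and the true loss equals $\tilde\rho$.
If $w>1/4$, we use that the true and estimated action values of every policy lie in $B$, so they differ by at most $2\gamma\Vmax$.
Since $4\gamma(1-\gamma)\le1$,
\[
\rho(\pi_b,M)-\rho(\pi_\odot,M)\le\tilde\rho+4\gamma\Vmax\le\tilde\rho+\frac{\Vmax}{1-\gamma}\le\zeta^\beta .\qedhere
\]
\end{proof}

\end{document}
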